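# The Cost of Uncoordinated Block Communications over Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Block-SONATA, each of $N$ agents transmits one of $B$ blocks per iteration, in an order of its own choice, over a fixed network. We determine how far the fixed-network assumption can be relaxed when each agent repeats a cyclic order. The network switches among connected graphs with symmetric stochastic weights, bounded below by a sufficiently small constant. Suppose that $k$ agents are out of step with the largest synchronized group, and that each graph lasts at least $m\ge1$ cycles. For large $N$, the worst-case time that block consensus needs to halve the disagreement is, up to constant factors, $BN^2\exp(\Theta(\sqrt{kN/m}))$. The lower bound extends to Block-SONATA on a strongly convex quadratic problem, for all step-sizes in $(0,1]$ and all admissible surrogates. For $m=1$, a single out-of-step agent thus costs a factor $\exp(\Theta(\sqrt N))$ in consensus time.

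## I. Introduction

Consider $N$ agents that jointly solve

$$
\min_{\mathbf x}\ \sum_{i=1}^N f_i(\mathbf x)+\sum_{\ell=1}^B\big(r_\ell^+(\mathbf x_\ell)-r_\ell^-(\mathbf x_\ell)\big)\quad\text{subject to }\mathbf x_\ell\in\mathcal K_\ell\text{ for all }\ell. \tag{P}
$$

The smooth cost $f_i$ is private to agent $i$, while the convex functions $r_\ell^\pm$ and convex sets $\mathcal K_\ell$ are common. Notarnicola, Sun, Scutari and Notarstefano [1], [2] solve (P) with Block-SONATA, in which each agent updates and broadcasts one block per iteration. The agents need not agree on the block, because a push-sum protocol [3] for each block corrects the resulting imbalance.

The full-vector method SONATA allows time-varying graphs [4], whereas [1] assumes a fixed one. This raises two questions: (i) how slowly must the network change for uncoordinated selection to be harmless; and (ii) is it enough for almost all agents to be coordinated?

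The available bounds leave a wide gap. With a common order and doubly stochastic weights, averaging takes $O(N^2)$ cycles however the graph switches [5]. With different orders, the general push-sum estimate [6], on which [2] relies, is exponential in $N$. It does not improve when switching is slow or when few agents deviate. Independent coordinate selection was studied on fixed graphs in [7]. For fixed reversible weights, sender-activated diffusion is coordinate descent on a Dirichlet energy [8], but that energy changes with the graph. Exponentially slow switching examples appear in [9], [10]. They exploit weights that depend on fluctuating degrees, and they disappear under doubly stochastic weights.

In this paper we answer both questions for cyclic orders and symmetric weights. With $k$, $m$ and the restrictions as in the abstract, the worst-case halving time $\mathsf T$ satisfies

$$
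c\,BN^2e^{c\sqrt{kN/m}}\ \le\ \mathsf T\ \le\ C\,BN^2e^{C\sqrt{kN/m}}
$$

for **every** assignment of cyclic orders. Hence uncoordinated selection costs only a constant factor exactly when $m=\Omega(kN)$. It costs a polynomial factor exactly when $m=\Omega(kN/\log^2N)$. To our knowledge, both bounds are new.

The lower bound uses out-of-step agents to pump push-sum weight along a path, in the spirit of Brownian ratchets [11]. The upper bound shows that each switch injects only $O(k)$ entropy into the weights. It borrows a supermartingale of Azéma–Yor type [12] and the variance argument of [5].

## II. Problem Setup

Fix a block $\ell$. An agent *fires* when it transmits this block, and a *cycle* is a run of $B$ consecutive iterations.

**Assumption II.1 (On the block selection).** Each agent repeats a fixed permutation of the blocks. Thus agent $i$ fires exactly when $t\equiv s_i\pmod B$, for some *slot* $s_i$.

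This is the simplest rule admitted in [1]. The number of agents *out of step* is

$$k\triangleq N-\max_s|\{i:s_i=s\}|.$$

**Assumption II.2 (On the network).** The weight matrices $W^t=[w^t_{ij}]$ satisfy:

1. $W^t$ is symmetric and stochastic, and its graph is connected;
2. all diagonal entries and all nonzero entries are at least $\vartheta>0$;
3. time is partitioned into intervals of at least $mB$ iterations on which $W^t$ is constant, where $m\ge1$ is an integer.

We write $\Gamma\triangleq\sqrt{kN/m}$. Under these assumptions, the links that carry block $\ell$ in any $2B$ consecutive iterations form a strongly connected graph, as required in [1].

*On the consensus protocol:* Let column $j$ of $A^t=[a^t_{ij}]$ equal column $j$ of $W^t$ if $j$ fires at time $t$, and the $j$-th unit vector otherwise. For one coordinate of the block, the protocol of [1] is

$$
\phi_i^{t+1}=\sum_j a_{ij}^t\phi_j^t,\qquad z_i^{t+1}=\frac1{\phi_i^{t+1}}\sum_j a_{ij}^t\phi_j^tz_j^t,\qquad \phi_i^0=1. \tag{1}
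$$

It conserves $\sum_i\phi_i^t=N$ and $\bar z\triangleq\frac1N\sum_i\phi_i^tz_i^t$. Moreover, $\max_i z_i^t$ never increases and $\min_i z_i^t$ never decreases. Denote their difference by $\operatorname{osc}(z^t)$. For given slots, define

$$\mathsf T(\varepsilon)\triangleq\sup\ \inf\{t:\operatorname{osc}(z^t)\le\varepsilon\},$$

where the supremum is over $z^0\in[0,1]^N$ and networks satisfying Assumption II.2.

*Faster switching:* Some lower bound on the lifetime of a graph is necessary, by an adversary argument familiar from dynamic networks [13]. Let $N\ge3$ and $s_1\ne s_2$. Join all agents except agent 3 in a path. Split $\mathbb Z_B$ into arcs of lengths $\lfloor B/2\rfloor$ and $\lceil B/2\rceil$ that separate $s_1$ from $s_2$. During each arc, attach agent 3 only to whichever of agents 1 and 2 does not fire in it. Every graph is connected, yet agent 3 never receives block $\ell$.

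## III. Convergence Time Analysis

We first represent (1) by a random walk. We then construct a slow network and prove a matching upper bound.

### A. Block consensus as a random walk

Let a token move according to the matrices $A^t$: when its holder $j$ fires, it passes to agent $i$ with probability $w^t_{ij}$. Then

$$
\phi_i^t=\sum_j\Pr(j\to i\text{ at time }t),\qquad \phi_i^tz_i^t=\sum_jz_j^0\Pr(j\to i\text{ at time }t). \tag{2}
$$

Our slow networks are *caterpillars*. A caterpillar is a path with edge weights $\vartheta\le1/200$, whose *sites* are consecutive integers, together with leaves called *couriers*. Each site has at most one courier, attached with weight $1-3\vartheta$. Self-loops take the remaining weight. The *position* of a courier is its site.

Whenever a site fires while holding the token, draw an independent *letter*:

- *left*, *right* or *stay*, each with probability $\vartheta$;
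- *offer*, with probability $1-3\vartheta$.

Left and right are *moves*. An offer passes the token to the site's courier if there is one, and acts as a stay otherwise. A firing courier keeps the token with probability $3\vartheta$.

Unfold the path onto $\mathbb Z$ by repeated reflection, so that a blocked move at an end becomes a move to the mirror image. The position after $r$ letters is then the folded image of a symmetric walk $S_r$, determined by the starting point and the letters. Functions of the position are extended to $\mathbb Z$ by folding.

**Lemma III.1.** Suppose a caterpillar is held for at most $hB$ iterations, with $h\ge1$ an integer, and $\nu$ letters are used. Let $M=\max_{r\le\nu}|S_r-S_0|$. Then $\mathbb E[S_\nu-S_0]=0$ and $\Pr(M\ge s)\le6e^{-s/\sqrt h}$.

*Proof.* The first claim follows by optional stopping. After a letter that is not a move, at least $B$ iterations pass before the next letter. So the number $\nu_r$ of non-moves among the first $r\le\nu$ letters is at most $h$. For $|\lambda|\le1$,

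$$2\vartheta\cosh\lambda+(1-2\vartheta)e^{-\lambda^2}\le1,$$

so $\exp(\lambda(S_r-S_0)-\lambda^2\nu_r)$ is a supermartingale. Apply the maximal inequality with $\lambda=\pm h^{-1/2}$. ∎

### B. A slow network: A constructive approach

A courier that is out of step with its site is full just after the site fires, and nearly empty just after it fires itself. We move full couriers away from the center of the path and nearly empty ones toward it. This creates a drift that keeps the two halves apart.

We choose absolute constants in the following order: $\vartheta=\vartheta_0$ small, $K$ large, and $\Gamma_0$ large. Assume for now that $\Gamma\ge\Gamma_0$. In this subsection, $C$ denotes absolute constants independent of $K$.

*Two classes of agents:* Split $\mathbb Z_B$ into two arcs, the first containing the slots of at least $N/3$ agents and the second those of at least $k/3$ agents. If some slot has at least $N/3$ agents, use it as the first arc. Otherwise, add consecutive slots until $N/3$ agents are reached, which leaves more than $N/3$.

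Time now alternates between *first parts*, in which each first-class agent fires once, and *second parts*, in which each remaining agent fires once.

*Parameters:* Set

$$
\kappa=\frac kN,\qquad L=\Big\lceil K\sqrt{m/\kappa}\,\Big\rceil,\qquad R_0=\Big\lfloor\frac N{200L}\Big\rfloor,\qquad k'=\Big\lceil\frac k{10^4}\Big\rceil,
$$

$$
J=\min\{k',\lfloor R_0/4\rfloor\},\qquad n=\lfloor R_0/J\rfloor,\qquad b=\lfloor k'/J\rfloor,\qquad R=Jn.
$$

For large $\Gamma_0$ we have $n\ge4$, $R_0/2\le R\le R_0$ and $k'/2\le Jb\le k'$. Consequently,

$$
R\ge\frac\Gamma{1600K},\qquad (R+12)L\le\frac N{100},\qquad \frac\kappa{100}\le\frac b{nL}\le800\kappa. \tag{3}
$$

If $b\ge2$, then $k'\le k/5000$ and $J\ge N/(1600L)$. Thus $b\le\max\{1,\kappa L\}\le L$ in all cases, and

$$
\frac m{L^2}+\frac{b\sqrt m}{L^2}\le\frac{2\kappa}K. \tag{4}
$$

*The graphs:* Take $2J$ teams of $b$ couriers from the second class, with $J$ teams for each side of the path. If $k'=1$, take just one courier. All other agents form a fixed path centered at $0$, with the first class in the middle. In particular, every site with $|x|\le N/10$ is first-class.

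Define the *windows* $I_u=((u-2)L,(u+2)L]\cap\mathbb Z$. A team sent to $I_u$ is attached to $b$ distinct sites of $I_u$, chosen uniformly and independently of the past.

The right teams start in the windows $u=2,2+n,\dots,2+(J-1)n$. All teams move at every switch. During one *round* of $4n$ switches, their window indices change by

$$
\underbrace{+6,-5,\ \dots,\ +6,-5}_{n\text{ pairs}},\qquad \underbrace{+5,-6,\ \dots,\ +5,-6}_{n\text{ pairs}}.
$$

The left teams follow the mirror image. If $k'=1$, the single courier serves the two sides in alternate rounds, and its last move in a round takes it to the starting window of the other side.

This itinerary has the following properties on the right side.

- Simultaneously occupied windows are disjoint and lie in $(0,(R+9)L]$.
- An outward move increases the position by more than $L$, and every move has length at most $14L$.
- In two rounds, each window $I_2,\dots,I_{R+1}$ is left outward at least once. Every window is left at most four times in each direction.

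*The switching times:* Call the intervals between switches *phases*. Each phase contains $H$ complete first parts, where $H$ is drawn independently and uniformly from $\{m+1,\dots,4m\}$. An *outward* phase, which precedes an outward move, ends immediately after its last first part. An *inward* phase ends after the following second part. Any incomplete initial part belongs to phase $0$.

Every phase lasts between $mB$ and $5mB$ iterations, so every realization satisfies Assumption II.2.

Follow a token that starts at a site $x\ge N/100$. Let $X_p$ be its position at the start of phase $p$. Put $\beta_p=2$ if a courier holds it then, and $\beta_p=1$ otherwise. Let $\mathcal F_p$ be the history up to that time, including the new courier placement only if $\beta_p=2$.

Let $\mathcal U_p$ index the right windows occupied in phase $p$, and define $M$ for this phase as in Lemma III.1. The *capture event* $\mathcal C$ is that $M\le L$ and a courier holds the token at the end of the phase's last first part.

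**Lemma III.2.** Condition on $\mathcal F_p$, with $\beta_p=1$ and $X_p=x>2L$.

(a) If $|x-uL|<L$ for some $u\in\mathcal U_p$, then $\Pr(\mathcal C)\ge b/(16L)$.

(b) Always $\Pr(\mathcal C)\le b/L$, and $\mathcal C$ is empty unless $|x-uL|\le3L$ for some $u\in\mathcal U_p$.

*Proof.* The last assertion is immediate, and by (3) it covers phase $0$. In the remaining cases, all sites within distance $L$ of $x$ are first-class.

Attach to letter $r$ an independent delay $D_r$ with $\Pr(D_r\ge j)=(3\vartheta)^j$. If the letter passes the token to a courier, $D_r$ is the number of firings for which the courier keeps it. Let $e_r$ index the first part in which letter $r$ would be used if the phase never ended. Then $e_1=1$. While the walk stays within $L$ of $x$, a move increases $e_r$ by $0$ or $1$, and a non-move increases it by $1$ or $1+D_r$.

(a) For $2m<r\le3m$, let $\mathcal E_r$ be the event that:

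- the first $r-1$ letters contain at most $m$ moves;
- $D_1+\dots+D_{r-1}\le m$;
- $S_0,\dots,S_{r-1}$ are within $L$ of $x$;
- letter $r$ is an offer.

Markov's and Kolmogorov's inequalities give

$$\Pr(\mathcal E_r)\ge1-6\vartheta-\frac{9\vartheta}{1-3\vartheta}-\frac{6\vartheta m}{L^2}-3\vartheta\ge\frac34.$$

On $\mathcal E_r$ we have $m<e_r\le4m$ and $S_{r-1}\in I_u$, whatever the placement. Given the letters and delays, this site has a courier with probability $b/(4L)$. Given also the placement, $H=e_r$ has probability $1/(3m)$.

These events together imply $\mathcal C$. They are disjoint for different $r$, since a first part contains at most one offer. Summing over the $m$ values of $r$ proves (a).

(b) Capture requires that one of the first $4m$ offers, say letter $r$, occurs at a site with a courier, and that $e_r\le H\le e_r+D_r$. By the same independence,

$$\Pr(\mathcal C)\le4m\cdot\frac b{4L}\cdot\frac{\mathbb E[1+D_1]}{3m}\le\frac bL.\qquad∎$$

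We now turn capture into drift. Let $\Lambda_u(x)=\max\{0,1-|x/L-u|\}$, so that $\sum_u\Lambda_u=1$. With $\alpha=10^{-3}$, define

$$
g_p=\begin{cases}-\dfrac{\alpha b}L\displaystyle\sum_{u\in\mathcal U_p}\Lambda_u,&\text{if phase }p\text{ is outward},\\[3mm] \dfrac{\alpha b}{100L}\displaystyle\sum_{u\in\mathcal U_p}\ \sum_{|v-u|\le3}\Lambda_v,&\text{if phase }p\text{ is inward}.\end{cases}
$$

This sequence has period $8n$. Let $\bar g$ be its average over a period. The itinerary and (3) give

$$
\bar g\le C\kappa\ \text{ everywhere},\qquad \bar g\le-\frac{\alpha b}{16nL}\le-\frac{\alpha\kappa}{1600}\ \text{ on }[2L,(R+1)L]. \tag{5}
$$

To spread the effect of each visit over the period, put $G_p=\sum_{p'<p}(\bar g-g_{p'})$. The sum of $|g_p|$ over a period is at most $5\alpha b/L$, so $|G_p|\le10\alpha b/L$. Since $G_p$ is affine between multiples of $L$, it is Lipschitz with constant $20\alpha b/L^2$.

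Choose a nondecreasing $C^1$ function $\chi$ that equals the identity on $[0,R+9]$ and is constant on $(-\infty,-1]$ and on $[R+10,\infty)$. Require both $\chi$ and $\chi'$ to be $1$-Lipschitz. Set

$$F_p(x)=\exp\big(-2\chi(x/L)+G_p(x)\big),\qquad\Psi_p=\beta_pF_p(X_p).$$

**Lemma III.3.** If $X_p=x>2L$, then

$$\mathbb E[\Psi_{p+1}\mid\mathcal F_p]\le\Psi_p\exp\big(\bar g(x)+C\kappa/K\big).$$

*Proof.* Write $F=F_{p+1}$. It is constant near the ends of the path, and $\log F$ is $3/L$-Lipschitz. Lemma III.1 with $h=5m$ gives, for large $K$,

$$\mathbb EM\le C\sqrt m,\qquad \mathbb E[M^2e^{3M/L}]\le Cm.$$

Let $Y$ be the unfolded position just before the next switch. Then

$$\log\frac{F(Y)}{F(x)}\le-\frac2L\chi'(x/L)(Y-x)+\frac{M^2}{L^2}+\frac{bM}{L^2}.$$

The first term has mean zero. Using $e^s\le1+s+s^2e^{|s|}$ and (4), we obtain

$$\mathbb EF(Y)\le(1+C\kappa/K)F(x).$$

We have $\Psi_{p+1}=F(Y)$ unless a courier carries the token through the switch. In all cases $\Psi_{p+1}\le2e^{42+3M/L}F(x)$, so the event $M>L$ contributes at most $(C\kappa/K)F(x)$. If $M\le L$, the token can be carried only on $\mathcal C$, and only by a right courier.

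*Outward phase.* On $\mathcal C$, the token advances by more than $L$ in a region where $\log F$ has slope at most $-1.98/L$. Hence

$$\Psi_{p+1}\le2e^{-1.98}F(Y)\le\tfrac12F(Y).$$

Since $F(Y)\ge e^{-3}F(x)$ on $\mathcal C$, the expected decrease is at least $\frac12e^{-3}\Pr(\mathcal C)F(x)$.

*Inward phase.* On $\mathcal C$, the courier fires once more before moving, and keeps the token with probability $3\vartheta$. The expected increase is at most $6\vartheta e^{45}\Pr(\mathcal C)F(x)$. We fix $\vartheta_0$ so that $6\vartheta_0e^{45}\le\alpha/100$.

If $\beta_p=1$, Lemma III.2 now gives

$$\mathbb E[\Psi_{p+1}\mid\mathcal F_p]\le\big(1+g_p(x)+C\kappa/K\big)F(x).$$

If $\beta_p=2$, using $\Pr(\mathcal C)\le1$ gives the bound $(1+\alpha+C\kappa/K)F(x)$. As $g_p\ge-\alpha$, each bound is at most $\beta_pF(x)e^{g_p(x)+C\kappa/K}$. Finally, $F_{p+1}e^{g_p}=F_pe^{\bar g}$. ∎

**Proposition III.4.** There are absolute constants $\vartheta_0,c,N_0>0$ with the following property. For all $N\ge N_0$, all $B$ and $m$, and all slots, there exist a network satisfying Assumption II.2 with $\vartheta=\vartheta_0$ and a vector $z^0\in\{0,1\}^N$ with $\bar z\ge0.48$ such that

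$$\min_iz_i^t\le\tfrac18\quad\text{and}\quad\max_iz_i^t\ge\tfrac78\qquad\text{for all }t\le cBN^2e^{c\Gamma}.$$

*Proof.* First let $\Gamma\ge\Gamma_0$. By (5), we can fix $K$ so that the exponent in Lemma III.3 is nonpositive on $[2L,(R+1)L]$. To the right of this interval, $\Psi_p\le e^{-2R}$ and the exponent is at most $C\kappa$. With $\sigma=\inf\{p:X_p\le2L\}$, it follows that

$$\mathbb E\Psi_{p\wedge\sigma}\le e^{-2R}(1+C\kappa p).$$

Take $p=\lceil e^R/\kappa\rceil$. Since $\Psi_\sigma\ge e^{-5}$, we get $\Pr(\sigma\le p)\le Ce^{-R}\le0.01$ for large $\Gamma_0$. By (3), phase $p$ starts at a time

$$t^*\ge pmB\ge BN^2e^R/\Gamma^2\ge cBN^2e^{c\Gamma}.$$

The same argument applies on the left. Thus a token starting at a site with $|x|\ge N/100$ is on its original side at time $t^*$ with probability at least $0.99$.

If $\Gamma<\Gamma_0$, use a fixed path without couriers. Lemma III.1 gives the same conclusion with $t^*$ a small multiple of $BN^2$. This suffices after decreasing $c$.

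For large $N$, each side has at least $0.48N$ such starting sites. Averaging over the random network yields a realization in which their total failure probability is at most $0.01N$. Fix this realization. Set $z^0=1$ on the positive sites and $z^0=0$ at all other agents.

By (2), at time $t^*$ each side holds weight at least $0.47N$ that started at its own sites. It therefore holds at most $0.53N$ in total. The weighted mean of $z^{t^*}$ is thus at least $47/53>7/8$ on the right and at most $6/53<1/8$ on the left. Monotonicity of the extreme values covers all earlier times. ∎

### C. A matching upper bound

From now on, $C$ depends only on $\vartheta$. We track

$$\mathcal L(t)=-\sum_i\log\phi_i^t,$$

which is initially zero and always nonnegative, because $\sum_i\phi_i^t=N$. Write $\psi(s)=s-1-\log s\ge0$.

Suppose $W^t=W$ on an interval $[t_0,t_1)$ of one or more whole cycles. Define

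$$\pi_i^t=1-\sum_{j\prec_ti}w_{ij},$$

where $j\prec_ti$ means that the first firing of $j$ at or after $t$ strictly precedes that of $i$. The vector $\pi^t$ is $B$-periodic, its entries lie in $[\vartheta,1]$, and $\pi_i^t=1$ when $i$ fires.

Moreover, $\pi^{t+1}=A^t\pi^t$. Indeed, let $\mathcal S$ be the set firing at time $t$. Both sides have $i$-th entry $\sum_{j\in\mathcal S}w_{ij}$ for $i\in\mathcal S$, and $\pi_i^t+\sum_{j\in\mathcal S}w_{ij}$ otherwise.

Let $E$ be the set of agents having a neighbor with a different slot. Outside $E$ we have $\pi_i^t=1$. Each member of $E$ is in the closed neighborhood of an out-of-step agent, so $|E|\le k/\vartheta$.

Start the token from the measure $\pi^{t_0}$, and write $\mathbb E_\pi=\sum_i\pi_i^{t_0}\mathbb E_i$. Put $q_i^t=\phi_i^t/\pi_i^t$, and let $Q_t$ be the value of $q^t$ at the token's holder. Since $\pi^t$ and $\phi^t$ obey the same recursion, $Q_t$ is a positive martingale in reversed time. Define the *dissipation*

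$$\mathcal D=\mathbb E_\pi\log\frac{Q_{t_1}}{Q_{t_0}}=\sum_i\pi_i^{t_0}\log\frac{\phi_i^{t_1}}{\phi_i^{t_0}}.$$

In the next estimate, the error term does not grow with the length of the interval.

**Lemma III.5.** $\mathcal L(t_1)-\mathcal L(t_0)\le Ck-\mathcal D/2$. Also, over fewer than $B$ iterations with constant $W$, $\mathcal L$ increases by at most $Ck$.

*Proof.* We have

$$
\mathcal L(t_1)-\mathcal L(t_0)=-\mathcal D+\sum_{i\in E}(1-\pi_i^{t_0})\log\frac{\phi_i^{t_0}}{\phi_i^{t_1}}. \tag{6}
$$

*Step 1: The running minimum.* Let $\mu_t=\min_{t\le s\le t_1}Q_s$ and $U_t=\log\mu_t+Q_t/\mu_t-1$. Concavity of the logarithm gives

$$U_t\le\log\mu_{t+1}+Q_t/\mu_{t+1}-1.$$

Hence $U_t$ is a supermartingale in reversed time. Its endpoint values are $U_{t_1}=\log Q_{t_1}$ and $U_{t_0}=\log Q_{t_0}+\psi(Q_{t_0}/\mu_{t_0})$. Therefore

$$\mathbb E_\pi\psi(Q_{t_0}/\mu_{t_0})\le\mathcal D. \tag{7}$$

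*Step 2: Coupling two directions of time.* Fix $i$, and let $\tau_0\le\tau_0'$ be its first and last firing times in the interval. Run one token forward from $i$ at time $t_0$. Run another backward from time $\tau_0'$, under the law conditioned on being at $i$ then, and denote its values by $Q'_t$.

For each token, list the successive agents that fire while holding it. Going forward, $j$ is followed by $j'$ with probability $w_{j'j}$, at the next firing of $j'$. Going backward, $j$ is followed by $j'$ with probability $w_{jj'}$, at the previous firing of $j'$. The latter statement uses $\pi=1$ at firing times.

By symmetry, we can couple the two lists to follow the same agents $i=j_0,j_1,\dots$, at forward times $\tau_r$ and backward times $\tau'_r$. The difference $\tau'_r-\tau_r$ is a multiple of $B$ and decreases by $B$ or $2B$ at each step. Stop the coupling when it equals $0$ or $B$; until then, all times lie in the interval. An agent retains at least a fraction $\vartheta$ of its weight when it fires, so

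$$\max_tQ'_t\ \ge\ \phi_{j_r}^{\tau'_r}\ \ge\ \vartheta\phi_{j_r}^{\tau_r}\ \ge\ \vartheta\mu_{t_0}.$$

Also $\phi_i^{t_0}\le Q_{t_0}$ and $\phi_i^{t_1}\ge\vartheta Q'_{\tau_0'}$. Consequently,

$$\log\frac{\phi_i^{t_0}}{\phi_i^{t_1}}\le\log\frac{Q_{t_0}}{\mu_{t_0}}+\log\frac{\max_tQ'_t}{Q'_{\tau'_0}}+2\log\frac1\vartheta.$$

By the maximal inequality, the middle term exceeds $s$ with probability at most $e^{-s}$, so its mean is at most $1$. Since $\log s\le C+\frac\vartheta2\psi(s)$, taking expectations gives

$$\log\frac{\phi_i^{t_0}}{\phi_i^{t_1}}\le C+\frac{\pi_i^{t_0}}2\,\mathbb E_i\psi(Q_{t_0}/\mu_{t_0}).$$

Substituting in (6) and using (7) proves the first claim.

*Step 3: An incomplete cycle.* When a set $\mathcal S$ fires, restrict $W$ to $\mathcal S$ and add the missing row weights to the diagonal. The resulting matrix $\widehat W$ is doubly stochastic, so Jensen's inequality gives

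$$\sum_{i\in\mathcal S}\log(\widehat W\phi)_i\ge\sum_{i\in\mathcal S}\log\phi_i.$$

The actual new weight equals $(\widehat W\phi)_i$ on $\mathcal S\setminus E$ and is at least $\vartheta(\widehat W\phi)_i$ on $\mathcal S\cap E$. Weights outside $\mathcal S$ do not decrease. Each agent fires at most once, so the total increase of $\mathcal L$ is at most $|E|\log(1/\vartheta)$. ∎

We can now state the main result.

**Theorem III.6.** Under Assumptions II.1 and II.2, the following hold for every choice of cyclic orders.

(i) *Lower bound:* If $\vartheta\le\vartheta_0$ and $N\ge N_0$, then

$$\mathsf T(1/2)\ge c\,BN^2\exp\big(c\sqrt{kN/m}\big),$$

where $\vartheta_0,c,N_0$ are absolute positive constants.

(ii) *Upper bound:* For every $\vartheta$ and $0<\varepsilon\le1/2$,

$$\mathsf T(\varepsilon)\le C\,BN^2\exp\big(C\sqrt{kN/m}\big)\log(1/\varepsilon),$$

where $C$ depends only on $\vartheta$.

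*Proof.* Part (i) follows from Proposition III.4. For (ii), we may assume $m\le N^2$. Otherwise replace $m$ by $N^2$, for which $\Gamma\le1$.

*Many cycles have small dissipation.* Cut each interval of constancy into segments of between $m$ and $2m$ whole cycles, possibly followed by one incomplete cycle. Each segment lasts at most $3mB$ iterations.

The dissipation of a segment is the sum of those of its whole cycles. For a cycle starting at $t$, let $P=A^{t+B-1}\cdots A^t$. The martingale property expresses its dissipation as

$$\mathcal D_1=\sum_{i,j}P_{ij}\pi_j^t\,\psi\big(q_j^t/q_i^{t+B}\big)\ge0. \tag{8}$$

Every agent fires once in a cycle, so $P_{ij}\ge\vartheta^2$ whenever $w_{ij}>0$.

By Lemma III.5 and $\mathcal L\ge0$, the first $r$ segments have total dissipation at most $Ckr$. They contain at least $mr$ cycles. Hence at least $mr/2$ of these satisfy $\mathcal D_1\le2Ck/m$. Call such cycles *good*.

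*The weights are not too small in a good cycle.* Take a simple path joining the largest and smallest entries of $q^t$. For each edge $\{i,j\}$ on it, compare both $q_i^t$ and $q_j^t$ with $q_i^{t+B}$. This involves at most $2N$ distinct terms of (8), each with coefficient at least $\vartheta^3$. The inequality $|\log s|\le2\sqrt{\psi(s)}+2\psi(s)$ and Cauchy–Schwarz give

$$\log\frac{\max_iq_i^t}{\min_iq_i^t}\le C\big(\sqrt{N\mathcal D_1}+\mathcal D_1\big)\le C\Gamma,$$

where we used $k/m\le\Gamma$. As $\max_iq_i^t\ge1$, we obtain $\min_i\phi_i^t\ge\vartheta e^{-C\Gamma}$.

*Good cycles reduce disagreement.* The variance $V^t=\sum_i\phi_i^t(z_i^t-\bar z)^2$ is nonincreasing and at most $N\operatorname{osc}(z^t)^2$. In a good cycle, the same path argument applied to $z$ gives

$$V^t-V^{t+B}=\sum_{i,j}P_{ij}\phi_j^t(z_j^t-z_i^{t+B})^2\ge\rho N\operatorname{osc}(z^t)^2,\qquad\rho=\frac{\vartheta^3e^{-C\Gamma}}{2N^2}.$$

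After $\lceil2\rho^{-1}\log(1/\varepsilon)\rceil$ good cycles, $V^t\le N\varepsilon^2$. At most $1/\rho$ further good cycles can then start with $\operatorname{osc}(z^t)>\varepsilon$. Finally, the first $g$ good cycles end by time $3mB\lceil2g/m\rceil\le6Bg+3BN^2$. This proves (ii). ∎

## IV. Application to Block-SONATA

We show that neither the step-sizes nor the surrogates can remove the slowdown.

In Block-SONATA, agent $i$ keeps an iterate $\mathbf x_{(i)}$ and a gradient tracker $\mathbf y_{(i)}$, initialized at $\nabla f_i(\mathbf x_{(i)}^0)$. For scalar blocks and $r^-=0$, an agent selecting block $\ell$ computes

$$
\tilde x=\arg\min_{v\in\mathcal K_\ell}\ r_\ell^+(v)+\tilde f_{i,\ell}(v;\mathbf x_{(i)})+\big(Ny_{(i,\ell)}-\nabla_\ell f_i(\mathbf x_{(i)})\big)v \tag{9}
$$

and replaces $x_{(i,\ell)}$ by $(1-\gamma^t)x_{(i,\ell)}+\gamma^t\tilde x$. A surrogate admissible in [1] is, in particular, convex with derivative $\nabla_\ell f_i(\mathbf x_{(i)})$ at $v=x_{(i,\ell)}$. The iterates are then averaged as in (1). The trackers are averaged in the same way, with a correction for changes in the local gradients.

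**Corollary IV.1.** Under the hypotheses of Theorem III.6(i), there exist a network and an instance of (P) on $[0,1]^B$, with Hessian $NI$ and minimizer $\mathbf x^\star$, such that Block-SONATA started at $\mathbf 0$ satisfies

$$\max_i\|\mathbf x_{(i)}^t-\mathbf x^\star\|>\tfrac13\qquad\text{for all }t\le c\,BN^2\exp\big(c\sqrt{kN/m}\big).$$

The same network and instance work for all $\gamma^t\in(0,1]$ and all admissible surrogates.

*Proof.* Use the network and $z^0$ from Proposition III.4. Set $f_i(\mathbf x)=-z_i^0x_\ell$, and take $r^+(v)=Nv^2/2$ and $r^-=0$ on every block. Then $x_\ell^\star=\bar z\ge0.48$. The local gradients are constant, so $y_{(i,\ell)}^t=-z_i^t$.

We claim that $x_{(i,\ell)}^t\le z_i^t$, which holds initially. The derivative of the objective in (9) is

$$N(v-z_i^t)+\nabla\tilde f_{i,\ell}(v;\mathbf x^t_{(i)})-\nabla\tilde f_{i,\ell}(x^t_{(i,\ell)};\mathbf x^t_{(i)}).$$

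If $x_{(i,\ell)}^t\le z_i^t$, convexity makes this positive for $v>z_i^t$. Hence $\tilde x\le z_i^t$, and the local step preserves the claim. Averaging preserves it as well, because $x$ and $z$ use the same coefficients. Thus $\min_ix_{(i,\ell)}^t\le1/8$ throughout the stated period. ∎

**Remark IV.2.** With a common cyclic order, this instance is easy on the same network. Take $\gamma^t=1$ and the surrogate $-z_i^0v+\frac N2(v-x_{(i,\ell)})^2$. Then $\max_i|z_i^t-x_{(i,\ell)}^t|$ at least halves in every cycle. Theorem III.6(ii) with $k=0$ gives accuracy $\varepsilon$ in $O(BN^2\log(1/\varepsilon))$ iterations.

## V. Conclusion

For cyclic orders and symmetric weights, the worst-case cost of uncoordinated block consensus is governed by $\sqrt{kN/m}$. A fixed path and one roaming, out-of-step agent already force the factor $\exp(\Omega(\sqrt{N/m}))$, both for consensus and for Block-SONATA.

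The upper bound concerns the consensus protocol; it is not a complexity bound for general instances of (P). The constants, including the very small $\vartheta_0$, have not been optimized. Symmetry is used in Lemma III.5, and the sharp exponent for directed doubly stochastic networks remains open.

## References

[1] I. Notarnicola, Y. Sun, G. Scutari, and G. Notarstefano, "Distributed big-data optimization via block communications," arXiv:1805.10654, 2018.

[2] I. Notarnicola, Y. Sun, G. Scutari, and G. Notarstefano, "Distributed big-data optimization via block-wise gradient tracking," arXiv:1808.07252, 2018.

[3] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," *Proc. FOCS*, 2003.

[4] G. Scutari and Y. Sun, "Distributed nonconvex constrained optimization over time-varying digraphs," *Math. Program.*, 2019.

[5] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, 2009.

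[6] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, 2015.

[7] B. Ying, K. Yuan, and A. H. Sayed, "Dynamic average diffusion with randomized coordinate updates," arXiv:1810.08901, 2018.

[8] K. Avrachenkov, L. Gregoris, and N. Litvak, "Computing stationary distribution via Dirichlet-energy minimization by coordinate descent," arXiv:2603.06391, 2026.

[9] C. Avin, M. Koucký, and Z. Lotker, "How to explore a fast-changing world," *Proc. ICALP*, 2008.

[10] A. Olshevsky and J. N. Tsitsiklis, "Degree fluctuations and the convergence time of consensus algorithms," *IEEE Trans. Autom. Control*, 2013.

[11] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, 2002.

[12] J. Azéma and M. Yor, "Une solution simple au problème de Skorokhod," *Séminaire de Probabilités XIII*, 1979.

[13] F. Kuhn, N. Lynch, and R. Oshman, "Distributed computation in dynamic networks," *Proc. STOC*, 2010.
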